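# The Security Cost of Eligibility Traces in Tabular Minimax-Q Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimax-Q learner secures the value of a Markov game in the limit, whatever its opponent does, so long as every joint action keeps being tried in every state. Eligibility traces have been added to minimax-Q to make it faster. We show that they break this guarantee for every $\lambda>0$, and we determine exactly how much can be lost. We consider tabular learners with polynomial learning rates and vanishing exploration, under the same sampling condition. Scale values to $[0,1]$ and let $\kappa=\gamma\lambda/(1-\gamma)$. Over finite-horizon discounted games, the worst-case long-run payoff loss of minimax-Q($\lambda$) is $\min\{\kappa,\kappa^2\}/(1+\kappa)$. If the Q-table converges, the worst case is $\min\{(1-\gamma)\kappa^2,\kappa/(1+\kappa)\}$, and fixed opponents with one bit of memory approach it. We also find the exact losses of minimax-SARSA($\lambda$). Finally, we extend the lower bounds to every fixed mixture of uncorrected $n$-step returns.

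## 1 Introduction

An agent that learns among other agents cannot count on their behavior being stationary or rational. Minimax-Q [Littman, 1994] answers this difficulty by learning a security level, the payoff that the agent can guarantee on its own. Its convergence requires sufficient sampling and nothing else of the opponent [Szepesvári and Littman, 1999].

Banerjee, Sen and Peng (2001) proposed two faster variants. For minimax-SARSA they gave a convergence theorem, assuming an opponent that is greedy in the limit. Minimax-Q($\lambda$), which uses the traces of Peng and Williams (1996), did best in their soccer experiments. They left its convergence open, and suggested that both variants remain usable in general-sum domains, where the aim is the security level.

Later theory has not determined what these traces guarantee against an opponent. For a single agent, Kozuno et al. (2021) proved that Peng's operator has a biased limit under a fixed behavior policy, and yields an optimal policy when behavior suitably tracks the greedy policy. For games, Shreyas and Vijesh (2024) proved convergence of a multi-step rule whose multi-step weights decay to zero. Policy iteration can cycle when both players update at once [van der Wal, 1978], but this does not quantify a learner's loss.

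In this paper we find the exact loss of a learner that is greedy in the limit. Under the assumptions of Section 2, with $\kappa=\gamma\lambda/(1-\gamma)$, the worst cases are as follows.

| Learner | In general | When the table converges |
|---|---|---|
| minimax-Q($\lambda$) | $\min\{\kappa,\kappa^2\}/(1+\kappa)$ | $\min\{(1-\gamma)\kappa^2,\ \kappa/(1+\kappa)\}$ |
| minimax-SARSA($\lambda$) | $\min\{\gamma\kappa,\ \kappa/(1+\kappa)\}$ | $\min\{\gamma\kappa,\ \kappa/(1+\kappa)\}$ |

Each expression is the supremum of the long-run payoff loss over finite-horizon games. It is also the supremum of the asymptotic underestimate of the value over all finite games, including those with cycles. Take $\gamma=0.9$ and $\lambda=0.7$, the trace parameter of Banerjee et al. A learner that could guarantee almost 1 can then converge, with probability 1, to settling for $10/73\approx0.14$.

Learners are known to be vulnerable to altered rewards [Zhang et al., 2020] and to manipulation by other agents [Chang and Kaelbling, 2001; Mohammadi et al., 2023; Arslantas et al., 2024]. Our opponents use only legal moves, and the same learner without traces is immune to them. We borrow two ideas. A table entry averages over hidden state [Singh et al., 1994], which here is the opponent's memory. A long sequence of profitable moves can also unravel from its end, as in the centipede game [Rosenthal, 1981].

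## 2 Multiagent Q-learning with traces

**Definition 1** *A game has finitely many states and actions and a discount factor $\gamma\in(0,1)$. An entry $x=(s,a,o)$ consists of a non-terminal state, a learner action and an opponent action. It has a reward $r(x)\in[0,1-\gamma]$ and a transition law $P(\cdot|x)$. Each terminal state, if there are any, has a value $z\in[0,1]$. Reaching one ends the episode, and play restarts from a fixed distribution.*

*The game is finite-horizon if the non-terminal states have depths, play starts at depth 0, and each transition either terminates or increases the depth by one.*

For a table $Q$, let $V(s)=\max_\pi\min_o\sum_a\pi(a)Q(s,a,o)$, with $V=z$ at terminal states. The map $Q\mapsto V$ is monotone and non-expansive in the max-norm. The security values solve $Q^*=r+\gamma PV^*$ and lie in $[0,1]$. The opponent's own payoffs play no role, so our results apply to zero-sum and general-sum domains alike.

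Following De Asis et al. (2018), we interpolate between Q-learning and SARSA with a parameter $\sigma\in[0,1]$. Put
$$B_t(s,a,o)=(1-\sigma)V_t(s)+\sigma Q_t(s,a,o).$$
Let $x_t$ be the entry played at step $t$, with reward $r_t$ and successor state $s'_t$. Set $b_t=B_t(x_{t+1})$, or $b_t=z$ if $s'_t$ is terminal.

**Definition 2** *The $(\lambda,\sigma)$-learner, for $\lambda\in[0,1]$, starts from any table and updates it by*
$$Q_{t+1}(x)=Q_t(x)+\alpha_{n_t(x)}\Big[\mathbf 1_{x=x_t}\big(r_t+\gamma b_t-Q_t(x)\big)+e_t(x)\big(r_t+\gamma b_t-B_t(x_t)\big)\Big].\tag{1}$$
*Here $n_t(x)$ counts visits to $x$ through step $t$, and $\alpha_n=n^{-\omega}$ with $1/2<\omega<1$. Unvisited entries do not change. The trace $e_t(x)$ is the sum of $(\gamma\lambda)^{t-\tau}$ over visits $\tau<t$ to $x$ in the current episode.*

*On its $n$th visit to a state, the learner acts uniformly at random with probability $\epsilon_n$, where $\epsilon_n\to0$ and $\sum_n\epsilon_n=\infty$. Otherwise it uses a maximin strategy of its latest matrix at that state, selected by a fixed rule.*

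The case $\sigma=0$ is minimax-Q($\lambda$), and $\sigma=1$ is minimax-SARSA($\lambda$). At $\lambda=0$ these are minimax-Q and minimax-SARSA.

**Definition 3** *An opponent may use the whole history, but does not see the learner's simultaneous action. It is admissible if every entry is visited infinitely often with probability 1 (w.p.1). In a finite-horizon game, the learner's loss over $T$ episodes is*
$$\Lambda_T=\frac1T\sum_{i=1}^T\big(V^*(\text{start of episode }i)-R_i\big),$$
*where $R_i$ is the discounted return of episode $i$, including the discounted terminal value.*

We use the constants
$$\beta=\gamma\lambda,\qquad \mu=\gamma(1-\lambda),\qquad \nu=(1-\sigma)\mu,\qquad \kappa=\frac{\beta}{1-\gamma}.$$
Note that $1-\mu=(1-\gamma)(1+\kappa)$. Define
$$K_0=0,\qquad K_{m+1}=\gamma-\nu+\nu K_m,\qquad L_m=\kappa\min\Big\{K_m,\frac1{1+\kappa}\Big\}.$$
Then $K_m$ increases to $K_\infty=(\gamma-\nu)/(1-\nu)<1$, and $L_m$ increases to the corresponding $L_\infty$. The two columns of the table in Section 1 are $L_\infty$ and $L_1$.

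## 3 Bounding the loss of security

### 3.1 From traces to returns

The *average* of a sequence $U_n$ will mean $Y_n=(1-\alpha_n)Y_{n-1}+\alpha_nU_n$. We need a standard fact.

**Lemma 1** *(a) The limit points of $Y_n$ lie between $\liminf U_n$ and $\limsup U_n$.*

*(b) Let $(\mathcal G_n)$ be a filtration. Suppose the $U_n$ are uniformly bounded and $U_n$ is $\mathcal G_{n+k}$-measurable for a fixed $k\ge1$. Then w.p.1 statement (a) also holds with the limits of $E[U_n|\mathcal G_n]$ as bounds.*

**Proof:** Part (a) follows from $\sum\alpha_n=\infty$. For (b), let $\xi_n=U_n-E[U_n|\mathcal G_n]$. The series $\sum\alpha_n\xi_n$ converges, since it splits by residue modulo $k$ into $L^2$-bounded martingales. Let $T_n\to0$ be its tail after term $n$. Then $Y_n+T_n$ is the average of $E[U_n|\mathcal G_n]+T_{n-1}$, and (a) applies. [QED]

The $\lambda$-return is defined by
$$G_t=r_t+\mu b_t+\beta G_t^+,\tag{2}$$
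where $G_t^+=G_{t+1}$, or $G_t^+=z$ if $s'_t$ is terminal. The next lemma adapts the usual comparison of online and offline temporal-difference learning [Jaakkola et al., 1994].

**Lemma 2** *On any path that visits every entry infinitely often, $Q_t$ is bounded, its limit points have entries in $[0,1]$, and $Q_{t+1}-Q_t\to0$. Moreover, let $\tau_1<\tau_2<\cdots$ be the visits to $x$, and let $Y_n$ be the average of $G_{\tau_n}$. Then $Q_t(x)-Y_n\to0$, where $\tau_n<t\le\tau_{n+1}$.*

**Proof:** Fix a time $T$ and put $M_T=\max\{1,\max_{t\le T}\|Q_t\|\}$. Before time $T$, each temporal-difference error in (1) has size at most $3M_T$. Hence
$$\|Q_{t+1}-Q_t\|\le 3M_T\bar\alpha_t/(1-\beta),\tag{3}$$
where $\bar\alpha_t\to0$ is the largest current learning rate.

Split the updates of $x$ before time $T$ according to the visit that caused them. For $\tau_n<T$, let $Y_n^T$ be $Q_0(x)$ plus the contributions of the first $n$ visits. For the last such $n$ we have $Y_n^T=Q_T(x)$. Summing the traces still outstanding at $\tau_n$ gives
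$$|Q_{\tau_n}(x)-Y_{n-1}^T|\le3M_T\alpha_n/(1-\beta)^2.\tag{4}$$

In the contribution of visit $n$, make two replacements at each step $t=\tau_n+k$ with $k\ge1$. First replace the learning rate by $\alpha_n$, which changes it by at most $\alpha_nk/n$. Then replace $B_t(x_t)$ by $b_{t-1}$, a change bounded by (3). The contribution now telescopes to $\alpha_n(G^T_{\tau_n}-Q_{\tau_n}(x))$, where $G^T$ is (2) truncated by setting $G^+_{T-1}=b_{T-1}$. The replacement errors carry weights $\beta^k$, so together with (4),
$$Y_n^T=(1-\alpha_n)Y_{n-1}^T+\alpha_n\big(G^T_{\tau_n}+M_T\,o(1)\big).\tag{5}$$
Here $o(1)\to0$ as $n\to\infty$, uniformly in $T$.

Since $(1-\gamma)+\mu+\beta=1$, a return is a convex combination of bootstrap values $b_t$ and numbers in $[0,1]$. The bootstrap values have total weight at most $\gamma$. Thus $|G^T_t|\le1-\gamma+\gamma M_T$.

Iterate (5) from a fixed index beyond which the errors in (4) and (5) are at most $(1-\gamma)M_T/2$. This gives $\|Q_T\|\le C+(1+\gamma)M_T/2$, with $C$ independent of $T$. Hence $M_T$ is bounded, and (3) gives $Q_{t+1}-Q_t\to0$.

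Now let $T\to\infty$. By (5) and Lemma 1(a), $Y_n^\infty-Y_n\to0$. As in (4), $Q_t(x)-Y_n^\infty=O(\alpha_n)$ for $\tau_n<t\le\tau_{n+1}$.

Finally, let $c=\max\{1,\limsup_t\max_xQ_t(x)\}$. The convex combination and Lemma 1(a) give $c\le1-\gamma+\gamma c$, so $c=1$. The lower bound 0 follows in the same way. [QED]

### 3.2 What the learner can guarantee

**Theorem 1** *Let the $(\lambda,\sigma)$-learner face an admissible opponent in any game. Then w.p.1*
$$\limsup_t\,\big(Q^*(x)-Q_t(x)\big)\le L_\infty\quad\text{for every }x.$$
*If the game is finite-horizon, then also $\limsup_T\Lambda_T\le L_\infty$ w.p.1. If $Q_t$ converges w.p.1, both bounds hold with $L_1$ in place of $L_\infty$.*

**Proof:** For the analysis, project every table onto $[0,1]$ and compute $V_t$, $b_t$ and $G_t$ from the projections. By Lemma 2 this changes each by $o(1)$. Let $\mathcal F_t$ be the history through $x_t$, and put $g_t=E[G_t|\mathcal F_t]$. We use dominated convergence for conditional expectations: if uniformly bounded $X_t\to0$ w.p.1, then $E[X_t|\mathcal F_t]\to0$ w.p.1.

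The return $G_t$ is within $\beta^k$ of an $\mathcal F_{t+k}$-measurable variable, and $\tau_n+k\le\tau_{n+k}$. Apply Lemmas 1(b) and 2 and let $k\to\infty$. We obtain
$$\liminf_n g_{\tau_n}\le \underline Q(x)\le\overline Q(x)\le\limsup_n g_{\tau_n},\tag{6}$$
where $\underline Q$ and $\overline Q$ are the entrywise lower and upper limits of $Q_t$. Write $\underline V$ and $\overline V$ for their minimax values.

*Step 1: how much an entry can overstate its expected target.* Put $q_t^+=Q_t(x_{t+1})$, or $q_t^+=z$ at termination. Then
$$G_t=r_t+\nu V_t(s'_t)+\sigma\mu\,q_t^++\beta G_t^+,\tag{7}$$
and $\sigma\mu+\beta=K_1$. So $g_t$ lies between $(r+\nu PV_t)(x_t)$ and that quantity plus $K_1$. By (6),
$$r+\nu P\underline V\le\underline Q\le\overline Q\le r+\nu P\overline V+K_1.$$
With $W=\|\overline Q-\underline Q\|$, it follows that
$$W\le\nu W+K_1,\qquad Q_t(x_t)-g_t\le\nu W+K_1+o(1).$$
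In general the first inequality gives $W\le K_\infty$, and we set $K=K_\infty$. If the table converges w.p.1, then $W=0$, and we set $K=K_1$. In both cases
$$g_t\ge Q_t(x_t)-K-o(1).\tag{8}$$

*Step 2: the underestimate.* The learner is maximin in the limit, and the opponent does not see its current action. Therefore
$$E[q_t^+|\mathcal F_t]\ge PV_t(x_t)-o(1).$$
Applying (8) at step $t+1$ gives
$$E[G_t^+|\mathcal F_t]\ge PV_t(x_t)-K-o(1).$$
We also have $G_t^+\ge0$. Substitute each of these two bounds on $G_t^+$ in (7) and use (6):
$$\underline Q\ge r+\gamma P\underline V-\beta K,\qquad \underline Q\ge r+\mu P\underline V.$$
Let $D=\max\{0,\max_x(Q^*-\underline Q)(x)\}$. The first inequality gives $D\le\gamma D+\beta K$. Since $V^*\le1$, the second gives $D\le\mu D+\beta$. Thus
$$D\le\kappa\min\{K,1/(1+\kappa)\}.$$

*Step 3: the payoff.* For each entry, summation by parts gives
$$\sum_{n\le N}(G_{\tau_n}-Y_{n-1})=\sum_{n\le N}n^\omega(Y_n-Y_{n-1})=O(N^\omega)=o(N).\tag{9}$$
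In a finite-horizon game, pad all episodes to a common length. After termination with value $z$, assign reward $(1-\gamma)z$ and set $G=Q=V=z$. Let $\langle\cdot\rangle_h$ denote the arithmetic mean at depth $h$ over the first $T$ episodes.

By (9) and Lemma 2, $\langle Q\rangle_h=\langle G\rangle_h+o(1)$. Maximin play and the martingale strong law give $\langle V\rangle_h\le\langle Q\rangle_h+o(1)$. Then (7) yields
$$\langle G\rangle_h\le\langle r\rangle_h+\gamma\langle G\rangle_{h+1}+o(1).$$
Iterating over $h$, the mean return is at least $\langle V\rangle_0-o(1)$. By Step 2 this is at least $\langle V^*\rangle_0-D-o(1)$. [QED]

At $\lambda=0$ the bound is zero. The proof also shows why the opponent in the next section needs memory. Suppose the game is finite-horizon, the admissible opponent is stationary and memoryless, and the learner's table and policy converge w.p.1. Then each sequence $g_{\tau_n}$ converges, so (8) holds with $K=0$ and nothing is lost.

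## 4 A lower bound against a fixed opponent

We introduce a domain that we call the *ladder*. Let $\lambda>0$. Choose integers $N,m\ge1$ and a small $\eta\in(0,1/2)$, and set
$$v=\min\Big\{K_m,\frac1{1+\kappa}\Big\},\qquad \ell=\frac v{K_m},\qquad \rho=(1-\mu)v-5\eta.$$
Then $\ell\le1$, and $0<\rho\le1-\gamma$ for small $\eta$. To *stop with $z$* means to receive $(1-\gamma)z$ and enter a terminal state of value $z$. There are four kinds of non-terminal state.

- **The gate $s_0$, at depth 0.** The learner chooses *settle* or *work*, and the opponent chooses *pass* or *test*. Settling stops with $v$. Working against pass stops with 1. Working against test pays $\rho$ and leads to $s_1$.
- **Rungs $s_1,\dots,s_N$, with $s_k$ at depth $k$.** Only the learner chooses. *Work*, available for $k<N$, pays $\rho$ and leads to $s_{k+1}$. *Jump* pays 0 and leads to $u_{k,1}$.
- **Pits $u_{k,1},\dots,u_{k,m}$, one for each rung, with cell $u_{k,j}$ at depth $k+j$.** Only the opponent chooses. *Release* stops with $\ell$. *Hold* pays 0 and leads to the next cell, or stops with 0 in the last cell.
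- **A corridor $c_0,\dots,c_N$, with $c_k$ at depth $k$.** Only the opponent chooses, and rewards are 0. From $c_k$ it may move to any of $c_{k+1}$, $s_{k+1}$ and $u_{k,1}$ that exist. At $c_0$ it may also stop with 0.

Episodes start at $s_0$ with probability $1-\eta$ and at $c_0$ otherwise. Working for as long as possible guarantees
$$V^*(s_0)\ge(1-\gamma^N)\frac{\rho}{1-\gamma}=(1-\gamma^N)\Big((1+\kappa)v-\frac{5\eta}{1-\gamma}\Big).\tag{10}$$

The opponent will make jumping attractive, but punish jumps that follow work. The trace then charges part of the punishment to work.

No state repeats within an episode, so (1) telescopes exactly. Each visited entry moves by its learning rate toward its target (2), computed from the table at the start of the episode. In particular, $\|Q_t\|$ is bounded by $\max\{1,\|Q_0\|\}$ between episodes. We use three properties of the targets.

- **(P1)** An entry that stops with $z$ has target $z$. Since $\alpha_1=1$, it equals $z$ after its first visit.
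- **(P2)** Suppose a jump or hold leads to a cell $u$ where the opponent releases, and this release entry has been visited before. The target is $\nu V(u)+K_1\ell$.
- **(P3)** Suppose the opponent holds to the bottom of a pit. The target of a jump or hold on this path is at most the maximum of 0 and the later hold entries. This follows from $V(u)\le Q(u,\text{hold})$.

Let $w_k$ be the work entry leading to $s_{k+1}$, for $0\le k<N$. Call rung $k$ *armed* if its jump entry is within $2\eta$ of $v$ and all hold entries of its pit are at most $2\eta$.

**Lemma 3** *Suppose the following hold w.p.1.*

1. *Every stopping entry is visited, and every $w_k$ is visited infinitely often.*
2. *From some episode on, whenever work leads to a rung, that rung is armed and the opponent's strategy is to hold to the bottom if the learner jumps.*

*Then w.p.1, $\limsup_tQ_t(w_k)\le v-3\eta$ for every $k$. Eventually $V_t(s_0)=v$ and settling is the unique maximin strategy at the gate. Moreover,*
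$$\liminf_T\Lambda_T\ge(1-\eta)\big(V^*(s_0)-v\big)-\eta.\tag{11}$$

**Proof:** We use downward induction on $k$. Consider a sufficiently late visit to $w_k$. At $s_{k+1}$, jumping is either the only action or, by induction, the unique greedy action. So the learner jumps with probability tending to 1. When it does, the bootstrap value is at most $v+2\eta$. By (P3), the target of $w_k$ is then at most
$$\rho+\mu(v+2\eta)+2\beta\eta\le v-3\eta.\tag{12}$$
Lemma 1(b) completes the induction.

At the gate, both settle entries eventually equal $v$, while $Q_t(w_0)<v$. Any weight on work then gives less than $v$ against test. Hence the learner settles except when exploring, and its mean return from the gate tends to $v$. Corridor episodes have frequency $\eta$ and each contributes at least $-1$ to the loss. This gives (11). [QED]

By (10), both $V^*(s_0)-v$ and the right side of (11) exceed any given number below $\kappa v=L_m$ once $\eta$ is small and $N$ is large.

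**Theorem 2** *For every $\gamma\in(0,1)$, $\lambda\in(0,1]$, $\sigma\in[0,1]$ and $\delta>0$, there are a finite-horizon game and a fixed admissible opponent with one bit of memory such that the following holds. From every initial table, w.p.1, the table of the $(\lambda,\sigma)$-learner converges, and*
$$V^*(s_0)-\lim_tV_t(s_0)\ge L_1-\delta,\qquad \liminf_T\Lambda_T\ge L_1-\delta.$$

**Proof:** Use the ladder with $m=1$. Choose positive numbers $p_0,\dots,p_N$ with
$$\sum_kp_k<\eta,\qquad p_0+\dots+p_{k-1}\le\eta p_k\quad(1\le k\le N).$$
The opponent uses fixed probabilities at the gate and in the corridor, giving every action positive probability. It chooses them so that an episode contains a test with probability $p_0$, and enters $s_k$ from the corridor with probability $p_k$.

Its bit is cleared at the start of each episode. The bit is set when play enters a rung from the corridor, and cleared when the learner works. In a pit, the opponent releases if the bit is set and holds otherwise.

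Every state is visited infinitely often. Since $\sum\epsilon_n=\infty$, so is every entry outside the pits. The hold entries are reached directly from the corridor.

Given the previous episodes, the learner's probability of jumping at $s_k$ does not depend on how it arrives there. Arrival by work has probability at most $p_0+\dots+p_{k-1}\le\eta p_k$. So, given the previous episodes and the event that this jump occurs, a release follows with probability at least $1-\eta$. The release entries are therefore visited infinitely often too, and the opponent is admissible.

After both entries of a pit have been visited, its value is 0. The target of the jump is then $K_1\ell=v$ on release and 0 on hold. Apply Lemma 1(b), with $\mathcal G_n$ generated by the sequence of episodes preceding the one that contains the $n$th such jump. The limit points of the jump entry lie in $[(1-\eta)v,v]$. All rungs are thus eventually armed, and Lemma 3 gives both inequalities.

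It remains to prove convergence. By Lemma 3, the probability of work tends to 0 at the gate and at every rung. The conditional probability of release therefore tends to 1, and each jump entry tends to $v$. Stopping entries are eventually constant. After any remaining entry the opponent's bit is determined, and all later action probabilities converge. By downward induction on depth, the conditional mean target of that entry converges. By Lemma 1(b), so does the entry. [QED]

## 5 A lower bound against an adaptive opponent

An adaptive opponent can do more. It can raise the learner's estimates throughout a pit, let the jump entry absorb them, and then lower the pit again without touching that entry.

**Theorem 3** *For every $\gamma\in(0,1)$, $\lambda\in(0,1]$, $\sigma\in[0,1]$ and $\delta>0$, there are a finite-horizon game and an admissible opponent that knows the learner's table such that the following holds. From every initial table, w.p.1, the $(\lambda,\sigma)$-learner satisfies*
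$$V^*(s_0)-\lim_tV_t(s_0)\ge L_\infty-\delta,\qquad \liminf_T\Lambda_T\ge L_\infty-\delta.$$

An opponent that knows the update rule and the initial table can compute the current table from the history.

**Proof:** Use the ladder with $m$ large enough that $L_m>L_\infty-\delta/2$. The opponent performs a sequence of tasks. If an episode starts at the wrong state for the current task, it passes at the gate or stops at $c_0$. Every loop below runs at least once.

The opponent first plays until all stopping entries have been visited, which takes finite time w.p.1. Afterwards it uses three procedures.

**Lower($k$).** Repeatedly enter pit $k$ from the corridor and hold to the bottom, until all its hold entries are at most $2\eta$.

The last hold entry is 0. If the loop ran forever, (P3) and downward induction would make the upper limit of every hold entry at most 0. So the loop ends.

**Raise($k$).** For $j=m-1,\dots,1$ in turn, repeatedly enter pit $k$ from the corridor, hold until cell $j+1$, and release there. Continue until the hold entry of cell $j$ is within $2\eta$ of $\ell K_{m-j}$.

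Stage $j$ changes no deeper hold entry. By induction, $V(u_{k,j+1})$ stays within $2\eta$ of $\ell K_{m-j-1}$ during this stage. By (P2), the target of the hold entry of cell $j$ is within $2\nu\eta<2\eta$ of $\ell K_{m-j}$. So each stage ends. After the last stage, a jump followed by an immediate release has target within $2\nu\eta$ of $\ell K_m=v$.

**Arm($k$).** This is called only when rungs $k+1,\dots,N$ are armed.

1. Run Raise($k$).
2. Repeatedly send the learner from the corridor to $s_k$. If it jumps there, release immediately. If it works and later jumps at rung $i>k$, hold to the bottom and then call Arm($i$). Continue until every action at $s_k$ has been used in this loop and the jump entry of $s_k$ is within $2\eta$ of $v$.
3. Run Lower($k$).

We claim that Arm($k$) ends w.p.1 with rungs $k,\dots,N$ armed. We also claim that it visits no rung or pit with index below $k$, and that every arrival by work during it is at an armed rung.

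We prove this by downward induction on $k$. An episode of step 2 that jumps at $i>k$ can disarm only rung $i$. Thus the call to Arm($i$) is permitted. By induction it ends, restores rungs $i,\dots,N$, and visits neither $s_k$ nor pit $k$.

Step 2 therefore sees consecutive visits to $s_k$. If it ran forever, $\sum\epsilon_n=\infty$ would make every action there occur infinitely often. All its jumps at $s_k$ have targets within $2\nu\eta$ of $v$, so its stopping condition would be met. Step 3 leaves the jump entry unchanged and completes the arming. This proves the claim.

The opponent now repeats the following round forever.

1. Call Arm($N$), Arm($N-1$), ..., Arm(1).
2. Pass at the gate until both learner actions have been played against pass in this step.
3. Test at the gate until the learner works. Hold to the bottom wherever it then jumps.

Every round ends w.p.1 and visits every $w_k$. Every arrival by work is at an armed rung, and every jump after work is held to the bottom. Lemma 3 applies and gives both inequalities for small $\eta$ and large $N$.

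Finally we check admissibility. Every round visits all entries except possibly the stop at $c_0$ and the entry (settle, test). The former occurs whenever a corridor episode interrupts steps 2 or 3 of a round, which happens infinitely often w.p.1. The latter occurs infinitely often because every round contains a test and, by Lemma 3, the probability of settling tends to 1. [QED]

The constructions make little use of the geometric shape of the trace. Let
$$G_t^{(n)}=\sum_{j<n}\gamma^jr_{t+j}+\gamma^nb_{t+n-1}$$
be the uncorrected $n$-step return. It is taken to be the full return if the episode ends within $n$ steps.

**Corollary 1** *Fix weights $d_n\ge0$ for $n\ge2$ that sum to 1. Theorems 2 and 3 also hold for a learner with the same rates and exploration that, after each episode, updates each visited entry toward*
$$(1-\lambda)G_t^{(1)}+\lambda\sum_{n\ge2}d_nG_t^{(n)}.$$

**Proof:** Boundedness, (P1) and (P3) hold for each $n$-step return separately. In (P2), every return with $n\ge2$ equals $\gamma\ell$, so the target is unchanged. The zero target of a held jump in Theorem 2 is unchanged as well. In Lemma 3, every return of $w_k$ with $n\ge2$ is at most $\rho+2\gamma\eta$, so (12) still holds. The convergence argument needs only that a target is a continuous function of deeper entries for each continuation of the episode. [QED]

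By Theorem 1, geometric weights therefore minimize the worst-case loss among these mixtures for a given one-step weight. Only the pure one-step backup has zero worst-case loss. For $\gamma\ge1/2$, any pure $n$-step backup with $n\ge2$ has worst-case loss at least $\gamma$.

## 6 Conclusion and Future work

For the learners of Definition 2 and admissible opponents, the worst-case loss over finite-horizon games is exactly $L_\infty$. It is exactly $L_1$ when the table converges. The two can be far apart. For minimax-Q($\lambda$) with $\gamma=0.99$ and $\lambda=0.01$, we have $L_1<0.01$ and $L_\infty>0.49$.

These formulas limit the acceleration that such traces can safely provide. Under fixed behavior, Peng's operator has contraction factor $\gamma(1-\lambda)/(1-\gamma\lambda)$ [Kozuno et al., 2021]. Its gap from 1 is $1/(1-\gamma\lambda)$ times the one-step gap. Keeping the worst-case loss of minimax-Q($\lambda$) below $1/2$ requires $\gamma\lambda<1-\gamma$, and this gain is then less than $1/\gamma$.

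Our opponents deliberately make non-greedy moves, so the lower bounds do not address self-play. They also do not cover corrected traces such as Retrace [Munos et al., 2016]. It remains to find the exact loss for a given number of states, and to determine how much acceleration corrected traces allow while preserving the security level.
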